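\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\hs}{h^{\star}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\proj}{proj}

\title{A Short Proof of the SAGD-IV Risk Bound\\ through Scalar Inequalities}
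\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
SAGD-IV, due to Fonseca, Peixoto and Saporito, performs nonparametric instrumental variable regression by projected stochastic descent in a function space. The known proof of its excess risk bound computes the Fr\'echet gradient of the risk, represents that gradient by a kernel, and estimates the bias of a function-valued stochastic gradient. We prove the bound without any of these objects. The tangent line of the loss and the progress of one iteration each give a product of two real numbers, and we compare the two products factor by factor. The proof takes under a page and uses no auxiliary lemma. It gives exactly the bound established by the original proof. The printed statement of that bound omits a square root and the monotonicity of the learning rates, and we show by examples that both must be restored.
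\end{abstract}

\section{Introduction}\label{sec:intro}

When a covariate $X$ is correlated with the noise in an outcome $Y$, regressing $Y$ on $X$ does not recover the structural relation between them. An instrument $Z$ turns that relation into a linear equation for the unknown function \cite{newey}. Nonparametric instrumental variable (NPIV) regression seeks to solve this equation, although its operator and its right-hand side must both be learned from data.

Fonseca, Peixoto and Saporito \cite{fps} proposed an iterative method, SAGD-IV, built on preliminary estimates of a density ratio, a regression function and a conditional expectation operator. Their main result \cite[Theorem~4.3]{fps} bounds its excess risk by two optimization terms and one term that collects the three estimation errors. Their proof measures the distance from the mean update direction to the true gradient of the risk. That gradient must therefore be shown to exist, and then be written in a form resembling the update.

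In this work we observe that the bound needs much less. At a given value of the instrument, the excess loss is at most the slope of the loss times the prediction error. Up to a second-order term, the progress of one iteration is the same product with both factors estimated. It suffices to compare these two real-valued functions of the instrument.

After discussing earlier work and our contribution, we fix the model in Section~\ref{sec:setup} and the risk in Section~\ref{sec:risk}. Section~\ref{sec:algo} recalls the algorithm and states the bound. Appendix~\ref{sec:proofs} contains the proofs, Appendix~\ref{sec:comparison} compares our argument with the existing ones, and Appendix~\ref{sec:printed} treats the two omissions in the printed statement.

\subsection{Previous work}

The closest work is \cite{fps}, to which the algorithm, the assumptions and the theorem belong. We know of no other proof of that theorem. Its precursor \cite{fs} treats inverse problems with a known operator. It also starts from a gradient formula, and its bound has only the two optimization terms.

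Those terms come from the classical analysis of projected gradient methods, which expands the squared distance to a comparator \cite{zinkevich,nemirovski}. We use the same expansion, arranged as a potential argument in the style of \cite{bansal}. For linear predictors, expressing the progress of a step through scalar prediction errors goes back at least to \cite{clw,kw}. Describing an inexact oracle by an approximate tangent inequality is the point of view of \cite{dgn}. We claim none of these devices as new.

In another direction, several papers study iterations with estimated ingredients under different hypotheses. The Kaczmarz method with an inexact adjoint is analyzed in \cite{lorenz} for finite linear systems. In \cite{yu}, stochastic gradient descent with estimated nuisances is analyzed for strongly convex risks in finite dimension, with bounds involving the squared nuisance error. Functional gradient descent is treated in \cite{csillag} under a relative error condition, and \cite{smith} gives stationarity rates for parametric conditional stochastic optimization. These results do not cover the present setting, where the problem is infinite dimensional and the risk is merely convex.

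\subsection{Contribution}

We give a self-contained proof of the SAGD-IV risk bound with the constants derived in \cite{fps}. Its tools are convexity in one real variable, the Cauchy--Schwarz inequality, and the fact that projection onto a closed convex set does not increase distances. The risk is never differentiated, no adjoint operator appears, and every expectation is of a real random variable.

The statement printed in \cite{fps} differs from the one proved there in two places (Remark~\ref{rem:printed}), and we show that it is false without either correction. As a by-product of the scalar argument, changing one identity squares the estimation error in the bound for the quadratic loss (Proposition~\ref{prop:quadratic}).

\section{Problem setup and notation}\label{sec:setup}

We keep the setting of \cite{fps}. The covariate $X$ and the instrument $Z$ are random vectors with joint density $p_{X,Z}$, marginal densities $p_X,p_Z$ and laws $\prob_X,\prob_Z$. We write $L^2(X)=L^2(\prob_X)$ and $L^2(Z)=L^2(\prob_Z)$, and mark their norms and inner products by the subscripts $X$ and $Z$. The norm of $L^2(\prob_X\otimes\prob_Z)$ is $\norm{\cdot}_{\otimes}$. The outcome is
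\[
  Y=\hs(X)+\varepsilon,\qquad \E[\varepsilon\mid Z]=0,
\]
with $\hs\in L^2(X)$ and $\E[\varepsilon^2]<\infty$. In \cite{fps} the covariate is also assumed endogenous and the instrument relevant; the bound uses neither condition. Set
\[
  r(z)=\E[Y\mid Z=z],\qquad \cP[h](z)=\E[h(X)\mid Z=z],
\]
so that $r=\cP[\hs]$. Conditional expectation does not increase second moments, so $\norm{r}_Z^2\le\E[Y^2]$ and $\norm{\cP[h]}_Z\le\norm{h}_X$.

\begin{assumption}[Density ratio]\label{as:phi}
The function $\Phi(x,z)=p_{X,Z}(x,z)/(p_X(x)p_Z(z))$, with $0/0=0$, satisfies $\norm{\Phi}_\otimes<\infty$.
\end{assumption}

The conditional density of $X$ given $Z=z$ is $\Phi(\cdot,z)p_X$. Thus the definition of $\cP$ reads
\begin{equation}\label{eq:kernel}
  \cP[h](z)=\ip{\Phi(\cdot,z)}{h}_X .
\end{equation}
Here and below, pointwise statements in $z$ hold $\prob_Z$-almost everywhere.

\section{The risk}\label{sec:risk}

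A loss $\ell:\R\times\R\to\R$ defines the risk
\[
  \cR(h)=\E\big[\ell(r(Z),\cP[h](Z))\big],
\]
which is taken to be real valued, as in \cite{fps}. It is minimized over a set $\cH\subseteq L^2(X)$.

\begin{assumption}[Search set]\label{as:H}
The set $\cH$ is closed and convex, has finite diameter $D$, and contains $0$ and $\hs$.
\end{assumption}

In particular, $\norm{h}_X\le D$ and $\norm{h-\hs}_X\le D$ for all $h\in\cH$.

\begin{assumption}[Loss]\label{as:loss}
The loss is convex and differentiable in its second argument. For some $L\ge0$, its derivative in that argument satisfies
\[
  |\partial_2\ell(y,y')-\partial_2\ell(u,u')|\le L\big(|y-u|+|y'-u'|\big)
  \qquad\text{for all } y,y',u,u'\in\R .
\]
\end{assumption}

We write $C_0=|\partial_2\ell(0,0)|$. The continuous second derivative required in \cite{fps} will not be needed.

\section{Algorithm and theory}\label{sec:algo}

Algorithm~\ref{algo} is the SAGD-IV iteration of \cite{fps}. Its inputs $\bz_1,\dots,\bz_M$ are independent samples from $\prob_Z$.

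\begin{algorithm}[H]
\caption{SAGD-IV iteration \cite{fps}}\label{algo}
\begin{algorithmic}
\STATE {\bfseries Input:} samples $\bz_{1:M}$, estimators $\hat\Phi,\hat r,\hat\cP$, learning rates $\alpha_1,\dots,\alpha_M>0$, and $\hat h_0\in\cH$.
\FOR{$m=1,\dots,M$}
\STATE $u_m=\partial_2\ell\big(\hat r(\bz_m),\hat\cP[\hat h_{m-1}](\bz_m)\big)\,\hat\Phi(\cdot,\bz_m)$
\STATE $\hat h_m=\proj_{\cH}[\hat h_{m-1}-\alpha_m u_m]$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{assumption}[Estimators]\label{as:est}
The estimators $\hat\Phi,\hat r,\hat\cP$ are functions of a dataset $\cD$ independent of $\bz_{1:M}$. Almost surely, $\hat r\in L^2(Z)$, the operator $\hat\cP:L^2(X)\to L^2(Z)$ is linear and bounded, and the essential supremum $B=\norm{\hat\Phi}_\infty$ is finite.
\end{assumption}

As is implicit in the algorithm, a jointly measurable version of $(h,z)\mapsto\hat\cP[h](z)$ is fixed.

\subsection{Risk bound}

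The following is the main theorem of \cite{fps}, in the form established in their appendix.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:phi}, \ref{as:H}, \ref{as:loss} and~\ref{as:est} hold. Run Algorithm~\ref{algo} with $\alpha_1\ge\dots\ge\alpha_M>0$, and put $\hat h=\frac1M\sum_{m=1}^M\hat h_{m-1}$. Then, for almost every $\cD$,
\begin{equation}\label{eq:main}
  \E_{\bz_{1:M}}\big[\cR(\hat h)-\cR(\hs)\big]
  \le\frac{D^2}{2M\alpha_M}+\frac{\xi}{M}\sum_{m=1}^M\alpha_m+\tau\sqrt{\zeta},
\end{equation}
where $\tau=D\kappa$ with $\kappa\ge0$, and
\begin{align*}
  \xi&=\tfrac32B^2\big(C_0^2+L^2\norm{\hat r}_Z^2+L^2D^2\norm{\hat\cP}_{\op}^2\big),\\
  \zeta&=\norm{\Phi-\hat\Phi}_\otimes^2+\norm{r-\hat r}_Z^2+\norm{\cP-\hat\cP}_{\op}^2,\\
  \kappa^2&=2\max\big\{3(C_0^2+L^2\E[Y^2]+L^2D^2),\ 2L^2B^2,\ 2L^2D^2B^2\big\}.
\end{align*}
\end{theorem}

\begin{remark}[The printed statement]\label{rem:printed}
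The statement of \cite[Theorem~4.3]{fps} has $\tau=D\kappa^2$, whereas its proof sets $\tau=D\kappa$. The statement also does not say that the learning rates are non-increasing, although the proof uses this to bound its first sum. Appendix~\ref{sec:printed} shows that both corrections are necessary. When $\kappa\ge1$, for instance when $2LB\ge1$, the bound \eqref{eq:main} implies the one with the printed constant.
\end{remark}

\begin{remark}[Other comparators and binary outcomes]
About $\hs$ and $Y$, the proof of Theorem~\ref{thm:main} uses only $\hs\in\cH$ and $\norm{r}_Z^2\le\E[Y^2]$. Hence $\hs$ may be replaced by any element of $\cH$, and the binary response model of \cite[Section~6]{fps} with the logistic loss is covered as well.
\end{remark}

The estimation errors enter the proof in a single inequality. For the quadratic loss, that inequality can be sharpened.

\begin{proposition}\label{prop:quadratic}
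In the setting of Theorem~\ref{thm:main}, let $\ell(y,y')=\frac12(y-y')^2$. Then \eqref{eq:main} also holds with $\frac12(1+D^2)\zeta$ in place of $\tau\sqrt\zeta$.
\end{proposition}

\section{Conclusion}

The functional gradient of the risk explains the design of SAGD-IV, but the guarantee does not depend on it. The excess loss and the progress of an iteration can be compared directly as functions of the instrument. This gives one inequality per iteration, and the risk bound is their sum.

\newpage
\appendix

\section{Proofs}\label{sec:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $m$, and condition on $\cD$ and $\bz_1,\dots,\bz_{m-1}$. Then $h=\hat h_{m-1}$ and $e=h-\hs$ are fixed functions of norm at most $D$, while $\bz_m$ still has law $\prob_Z$. Define the slope $\psi$, the prediction error $v$, and their estimated versions:
\begin{align*}
  \psi(z)&=\partial_2\ell\big(r(z),\cP[h](z)\big), & v(z)&=\ip{\Phi(\cdot,z)}{e}_X,\\
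  \hat\psi(z)&=\partial_2\ell\big(\hat r(z),\hat\cP[h](z)\big), & \hat v(z)&=\ip{\hat\Phi(\cdot,z)}{e}_X .
\end{align*}
The Lipschitz condition gives $\partial_2\ell(y,y')^2\le3(C_0^2+L^2y^2+L^2y'^2)$. Hence $\norm{\psi}_Z^2\le\kappa^2/2$ and $\frac12B^2\norm{\hat\psi}_Z^2\le\xi$.

\smallskip\noindent\emph{The risk.}
By \eqref{eq:kernel}, $v=\cP[h]-\cP[\hs]$. A convex function lies above its tangents, so pointwise in $z$,
\[
  \ell(r,\cP[h])-\ell(r,\cP[\hs])\le\psi v=\hat\psi\hat v+\psi(v-\hat v)+(\psi-\hat\psi)\hat v .
\]
Cauchy--Schwarz and the Lipschitz condition give
\begin{equation}\label{eq:factors}
  |v-\hat v|\le D\norm{(\Phi-\hat\Phi)(\cdot,z)}_X,\qquad
  |\hat v|\le DB,\qquad
  |\psi-\hat\psi|\le L|r-\hat r|+L\big|(\cP-\hat\cP)[h]\big| .
\end{equation}
Integrate over $z$ and apply Cauchy--Schwarz, first in $L^2(Z)$ and then in $\R^3$:
\begin{align}
  \cR(h)-\cR(\hs)
  &\le\ip{\hat\psi}{\hat v}_Z
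   +D\Big(\norm{\psi}_Z\norm{\Phi-\hat\Phi}_\otimes+LB\norm{r-\hat r}_Z+LBD\norm{\cP-\hat\cP}_{\op}\Big)\notag\\
  &\le\ip{\hat\psi}{\hat v}_Z+D\kappa\sqrt\zeta .\label{eq:risk}
\end{align}
The last line holds because the squares of $\norm{\psi}_Z$, $LB$ and $LBD$ are at most $\kappa^2/2$, $\kappa^2/4$ and $\kappa^2/4$.

\smallskip\noindent\emph{The step.}
We have $u_m=\hat\psi(\bz_m)\hat\Phi(\cdot,\bz_m)$, and projection does not increase the distance to $\hs\in\cH$. Thus
\[
  \norm{\hat h_m-\hs}_X^2\le\norm{e-\alpha_mu_m}_X^2
  \le\norm{e}_X^2-2\alpha_m\hat\psi(\bz_m)\hat v(\bz_m)+\alpha_m^2B^2\hat\psi(\bz_m)^2 .
\]
Put $V_j=(D^2-\norm{\hat h_j-\hs}_X^2)/(2\alpha_j)\ge0$, with $\alpha_0=\alpha_1$. Since $\alpha_m\le\alpha_{m-1}$, we obtain
\[
  \hat\psi(\bz_m)\hat v(\bz_m)-\frac{\alpha_m}{2}B^2\hat\psi(\bz_m)^2
  \le V_m-\frac{D^2-\norm{e}_X^2}{2\alpha_m}\le V_m-V_{m-1}.
\]
Averaging over $\bz_m$ and using \eqref{eq:risk} gives
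\[
  \cR(\hat h_{m-1})-\cR(\hs)\le\E_{\bz_m}[V_m]-V_{m-1}+\xi\alpha_m+\tau\sqrt\zeta .
\]

Now take expectations over the earlier samples and average over $m$. The potentials telescope to $\E[V_M-V_0]\le D^2/(2\alpha_M)$. Since $\cP$ is linear and $\ell(y,\cdot)$ is convex, $\cR(\hat h)\le\frac1M\sum_{m=1}^M\cR(\hat h_{m-1})$, and \eqref{eq:main} follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:quadratic}]
Only \eqref{eq:risk} changes. Since $r=\cP[\hs]$, we have $\psi=v$ and $\cR(h)-\cR(\hs)=\frac12\norm{v}_Z^2$. Integrate the identity
\[
  v^2-2\hat\psi\hat v=(v-\hat v)^2+(v-\hat\psi)^2-(\hat\psi+\hat v-v)^2,
\]
discard the last square, and use \eqref{eq:factors} with $L=1$. This gives
\[
  \cR(h)-\cR(\hs)-\ip{\hat\psi}{\hat v}_Z
  \le\tfrac12D^2\norm{\Phi-\hat\Phi}_\otimes^2
   +\tfrac12\big(\norm{r-\hat r}_Z+D\norm{\cP-\hat\cP}_{\op}\big)^2
  \le\tfrac12(1+D^2)\zeta .\qedhere
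\]
\end{proof}

\section{Comparison with other proofs}\label{sec:comparison}

\subsection{The original proof}

The proof in \cite{fps} rests on five auxiliary results. The table shows what takes the place of each of them, and of the final summation.

\begin{center}
\small
\begin{tabular}{@{}p{0.56\textwidth}p{0.38\textwidth}@{}}
\toprule
Step in \cite{fps} & In Appendix~\ref{sec:proofs}\\
\midrule
Proposition A.1: growth of $\partial_2\ell$, continuity of a composition operator, bound on $\partial_2^2\ell$
 & Only the growth bound is used.\\[4pt]
Proposition 3.3: Fr\'echet gradient, by a Taylor expansion, a limit under the expectation and a cited G\^ateaux-to-Fr\'echet theorem
 & Not needed. The tangent line of $\ell(y,\cdot)$ suffices.\\[4pt]
Corollary 3.4: kernel form of the gradient, through the adjoint $\cP^*$
 & Not needed. Only the definition \eqref{eq:kernel} of $\cP$ is used.\\[4pt]
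Lemma A.2: second moment of $u_m$
 & The bound on $\norm{\hat\psi}_Z$.\\[4pt]
Lemma A.3: norm of the $L^2(X)$-valued bias $\E_{\bz_m}[\nabla\cR(\hat h_{m-1})-u_m]$
 & The difference of real numbers $\psi v-\hat\psi\hat v$.\\[4pt]
Three separate sums, with summation by parts and an exchange of expectation and inner product
 & One telescoping sum.\\
\bottomrule
\end{tabular}
\end{center}

Both proofs expand a squared distance, and both split a difference of products before applying Cauchy--Schwarz. Our split is the scalar counterpart of the one in \cite[Lemma~A.3]{fps}, which is why the constants agree. The saving comes from pairing the kernels with $e$ at the outset. The covariate is then integrated out, and there is no gradient left to construct or to approximate.

\subsection{General results on biased gradients}

One could also shorten \cite{fps} by quoting the regret bound of \cite{zinkevich}, or a theorem on biased stochastic subgradient descent. That would replace only the second half of our proof. To supply the bias bound such a theorem asks for, one would still exhibit a subgradient in $L^2(X)$, represent it by a kernel, and estimate its distance from the mean of $u_m$. Inequality \eqref{eq:risk} takes the place of these three tasks.

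\section{The printed statement}\label{sec:printed}

This appendix justifies Remark~\ref{rem:printed} and is not used in the proofs above.

Let $(X,Z)$ have density $(1+xz)/4$ on $[-1,1]^2$. Both marginals are uniform, $\Phi(x,z)=1+xz$, and $\E[X\mid Z]=Z/3$. Take $\hs(x)=x$ and $\varepsilon=X-Z/3$. Then $\E[\varepsilon\mid Z]=0$ and $\E[\varepsilon\mid X]=8X/9$, so $X$ is endogenous and $Z$ is a valid instrument. Let $\cH$ be the closed unit ball of $L^2(X)$, let $\hat h_0=0$, and let $\ell(y,y')=\frac c2(y-y')^2$ with $c>0$. We have
\[
  D=2,\qquad C_0=0,\qquad L=c,\qquad r(z)=z/3,\qquad \cR(0)-\cR(\hs)=c/54 .
\]
In both examples below $\hat r=r$ and $\hat\cP=\cP$, and all the assumptions of \cite{fps} hold.

\paragraph{The constant $D\kappa$ cannot be replaced by $D\kappa^2$.}
Take $\hat\Phi=0$ and $\alpha_m=1$. Every iterate is $0$, and
\[
  \xi=0,\qquad \zeta=10/9,\qquad D\kappa^2=12c^2(\E[Y^2]+4).
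\]
Letting $M\to\infty$ in the printed bound would give
\[
  \frac{c}{54}\le12c^2\big(\E[Y^2]+4\big)\sqrt{10/9},
\]
which is false for small $c$.

\paragraph{Monotonicity of the learning rates cannot be dropped.}
Take $c=1$ and $\hat\Phi=\Phi$, so that $\zeta=0$. Let $\alpha_1=\dots=\alpha_{M-1}=\delta$ and $\alpha_M=1$. Since $|\Phi|\le2$ and $|r|\le1/3$, equation \eqref{eq:kernel} gives $\norm{u_m}_X\le2(2+1/3)<5$. Therefore $\norm{\hat h}_X\le5M\delta$. Letting $\delta\to0$ with $M$ fixed, \eqref{eq:main} would give
\[
  \frac1{54}\le\frac{2+\xi}{M}.
\]
This is false for large $M$, because $\xi$ does not depend on $M$.

\end{document}
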